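# Sharp mixed-type rates for separable convex optimization: an explicit minimax law for linearized splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor $1+O(N^{-1/2})$, the minimax error of $N$ rounds of parallel linearized splitting for linearly constrained separable convex problems of unrestricted dimension. Each linearized block has its own operator norm, strong convexity modulus and solution radius, and one further block may be treated implicitly. The error is the objective residual plus a multiple of the feasibility violation. The answer is an explicit minimum involving a one-dimensional integral, which is elliptic for two blocks. The remainder is uniform in all parameters and in the number of blocks. The upper bound is attained by the last iterate of a deterministic method that knows $N$ and the parameters. The lower bound covers randomized methods that know the objective completely and make a dimension-independent number of matrix-vector products. When the implicit block is present, it also covers rounds of exact augmented subproblems. The blockwise sum in the nonsmooth rates of Luo and Zhang therefore has the optimal order. The sharp rate, however, is not additive: if one linearized block is strongly convex and another is not, its leading term strictly exceeds the sum of the one-block terms.

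**Keywords:** separable convex optimization, linear constraint, lower complexity bound, mixed-type rate, partial strong convexity, splitting, nonergodic rate

## 1. Introduction

We study the problem
$$
\min_{x,y}\ F(x,y):=\sum_{i=1}^M f_i(x_i)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad Ax:=\sum_{i=1}^MA_ix_i, \tag{1}
$$
where $f_i$ and $g$ are proper closed convex functions on Euclidean spaces. The blocks $x_i$ are *linearized*: they are handled through $\operatorname{prox}_{f_i}$ and products with $A_i$ and $A_i^\top$. The block $y$ is *implicit*: it is handled through its augmented subproblem. It may be absent. The Lagrange function is $F(x,y)+\langle\lambda,Ax+By-b\rangle$.

**Assumption 1.** Numbers $L_i,R_i,\rho>0$ and $\mu_i\ge0$ are given. Each $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex, $\|A_i\|\le L_i$, and there is a saddle point $(x^*,y^*,\lambda^*)$ with $\|x_i^*\|\le R_i$ and $\|\lambda^*\|\le\rho$. If $y$ is present, then $g(y)+a\|By-c\|^2$ attains its minimum for all $a>0$ and all $c$.

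No bound is placed on $B$ or $y^*$. With $F^*=F(x^*,y^*)$, we measure accuracy by
$$
\operatorname{err}(x,y):=F(x,y)-F^*+\rho\|Ax+By-b\|\ \ge 0 .
$$

Luo and Zhang [9] derived splitting methods for (1) from a dynamical system with one time scaling factor per block. Their explicit scheme is the case $M=2$ without $y$, and their semi-implicit schemes are the case $M=1$ with $y$. For nonsmooth blocks, and up to constants and initial terms, their last-iterate estimates have the *mixed-type* form
$$
\sum_{i}r_i(N),\qquad r_i(N):=\min\Big\{\frac{\rho L_iR_i}{N},\ \frac{\rho^2L_i^2}{\mu_iN^2}\Big\}. \tag{2}
$$
They call these rates optimal on the strength of existing lower bounds, which do not distinguish the blocks. They also ask about more blocks, and about a "successive" variant that keeps both augmented terms [9, Sections 6.3 and 6.4].

This paper finds the best possible form of (2), constant included. For $\gamma\in(0,\infty)^M$ and $s\in[0,1]$, put
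$$
D_i(s):=\gamma_i+\mu_is(2-s),\qquad \varphi(s):=\Big(\sum_{i=1}^M\frac{L_i^2}{D_i(s)}\Big)^{1/2},\qquad J(\gamma):=\int_0^1\varphi(s)\,ds,
$$
and define
$$
V(T):=\inf_{\gamma}\Big\{\frac{\rho^2J(\gamma)^2}{2T^2}+\frac12\sum_{i=1}^M\gamma_iR_i^2\Big\}. \tag{3}
$$
A *round* is a batch of simultaneous products with the transposes $A_i^\top$. Let $\varepsilon_N$ be the minimax expected error of methods that use $N$ rounds. Section 2.1 gives the precise model.

**Theorem 1.1.** *Under Assumption 1, for all $M\ge1$ and $N\ge200$,*
$$
V\big(2N+6\sqrt N\big)\ \le\ \varepsilon_N\ \le\ V\big(2N-20\sqrt N\big). \tag{4}
$$
*Hence $\varepsilon_N=(1+O(N^{-1/2}))V(2N)$, with an absolute constant in the remainder. Moreover:*

1. *The upper bound is attained by the last iterate of a deterministic method that knows $N$ and the parameters. Each round uses one proximal step for each $f_i$, one product with each $A_i$ and $A_i^\top$, and at most one $y$-subproblem.*
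2. *The lower bound already holds for problems without $y$.*
3. *For the class with $y$, the lower bound persists if the rounds may also solve augmented subproblems in the blocks $x_i$ exactly.*

Uniformity is essential here. For fixed data and $N\to\infty$, the slowest terms of (2) dominate and the others become invisible. Theorem 1.1 also describes the mixed regime, in which blocks of different types contribute comparably. In that regime the blocks interact: $V$ equals the sum of its one-block versions if and only if $\mu_iR_i/L_i$ is independent of $i$ (Theorem 5.1).

### 1.1 Outline

Section 2 fixes the oracle model and introduces a finite-horizon flow. Section 3 discretizes this flow and proves the upper bound, and Section 4 proves the lower bound. Section 5 compares $V$ with the additive formula and with the step sizes of [9]. Section 6 discusses the scope of the results.

### 1.2 Lower bounds in the one-block case

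The classical bounds for linear equations are due to Nemirovsky [10]. Ouyang and Xu [14] obtained the orders $1/N$ and $1/N^2$ for deterministic methods on affinely constrained and bilinear problems. Their bounds involve one operator and one modulus, and do not match the constants of known methods. Woodworth and Srebro [19] treated proximal oracles and randomization, and Li and Lin [8] gave an $\Omega(1/N)$ bound for ADMM-type iterations. These results are sharp in order only.

### 1.3 Sharp constants

Optimal constants are known for smooth minimization [6] and for composite problems with a smooth term [7, 18]. For splitting methods, Chari et al. [2] found the optimal leading constant for the squared distance to the minimizer of a convex plus a strongly convex function. Chen et al. [3] found the exact minimax KKT residual for linear programs, among linear-span methods built on the linearized ADMM map. We know of no earlier sharp result for blocks with different norms and different moduli.

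### 1.4 Origin of the tools

Our flow modifies that of [9]. From there we also take the device of evaluating subgradients at the running average; see also [4, 11]. The reflected step is the Peaceman–Rachford step [15], and the gain of up to a factor two from over-relaxation appears in [1]. Penalty-type estimates of the last iterate are used in [16, 17]. The hard instance is a chain, as in [14]. It is hidden by a standard conditioning argument for Haar matrices, and related uses of that argument appear in [5, 12, 13]. The new ingredients are the scaling factors $D_i$, their discretization for unequal blocks, and the coefficients of the chain.

## 2. The Continuous Model

### 2.1 Preliminaries

A *method* is a measurable, possibly randomized, procedure. It is given the parameters, the dimensions, and complete descriptions of $f_i,g,B,b$. It learns about $A$ only through two kinds of queries.

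- *Transposed queries* $\lambda\mapsto A_i^\top\lambda$ are grouped into at most $N$ rounds. All queries of a round are chosen before any of them is answered.
- *Forward queries* $x_i\mapsto A_ix_i$ may be made adaptively before, between and after the rounds.

The total number of queries is bounded by a number that may depend on the method, on $N$ and on the parameters, but not on the instance or its dimension. We let $\varepsilon_N$ be the infimum over methods of the supremum of $\mathbb E\operatorname{err}$ over all instances satisfying Assumption 1.

In an *augmented round*, a query may also request
$$
\operatorname*{argmin}_{x_i}\ \big\{f_i(x_i)+a\|A_ix_i-c\|^2+\eta\|x_i-z\|^2\big\},\qquad a\ge0,\ \eta>0. \tag{5}
$$
A term $\langle\lambda,A_ix_i\rangle$ can be absorbed into $c$ when $a>0$.

Write $q(s):=s(2-s)$. Since $D_i$ and $q/D_i$ are nondecreasing,
$$
\varphi\ \text{ is nonincreasing},\qquad \sqrt q\,\varphi\ \text{ and }\ \sqrt s\,\varphi\ \text{ are nondecreasing},\qquad \sqrt s\,\varphi(s)\le\varphi(1)\le J. \tag{6}
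$$
For $T\le T'$, definition (3) gives $(T/T')^2V(T)\le V(T')\le V(T)$. Thus (4) implies the asymptotic statement of Theorem 1.1.

**Lemma 2.1.** *The infimum in (3) is attained at some $\gamma\in(0,\infty)^M$. For this $\gamma$, set*
$$
\xi_i:=\frac{L_i}{D_i\varphi},\qquad \omega:=\varphi\sum_i\mu_i\xi_i^2,\qquad c_*:=\frac{\rho^2J}{T^2}.
$$
*Then $\sum_iL_i\xi_i=\varphi$, $\varphi'=-(1-s)\omega$, and*
$$
R_i^2=c_*\int_0^1\xi_i^2\varphi\,ds,\qquad V(T)=c_*\Big(\varphi(1)-\frac12\int_0^1s^2\omega\,ds\Big). \tag{7}
$$

*Proof.* On $[0,\infty)^M$ the function in (3) is coercive, and it is lower semicontinuous by Fatou's lemma. So it has a minimizer $\gamma$, and $J(\gamma)<\infty$.

Suppose that $\gamma_i=0$. Then $\mu_i>0$, $D_i\le2\mu_is$ and $\varphi\le\varphi(1)/\sqrt s$, so that $\int_0^1L_i^2/(D_i^2\varphi)=\infty$. By Fatou's lemma, the right derivative of $J$ in $\gamma_i$ is $-\infty$. This contradicts minimality.

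Hence $\gamma>0$, and stationarity in $\gamma_i$ is the first identity of (7). The formulas for $\sum_iL_i\xi_i$ and $\varphi'$ follow by direct computation. Since $\sum_iD_i\xi_i^2=1$,
$$
V(T)=\frac{c_*J}2+\frac{c_*}2\int_0^1\varphi\sum_i\gamma_i\xi_i^2=c_*J-\frac{c_*}2\int_0^1q\,\omega .
$$
Integration by parts gives $J=\varphi(1)+\int_0^1s(1-s)\omega$. Substituting this completes the proof. ∎

### 2.2 A finite-horizon flow

This subsection motivates the scheme. Suppose that $y$ is absent and the $f_i$ are smooth. For a constant $\theta>0$ and $0<s\le1$, consider
$$
sx'=v-x,\qquad D_iv_i'=\mu_i(1-s)(x_i-v_i)-\nabla f_i(x_i)-A_i^\top\lambda,\qquad \theta\lambda'=Av-b. \tag{8}
$$
Under the change of time $s=e^{t-t_{\rm end}}$, the flow of [9] has the same form, with $1$ in place of $1-s$ and $\gamma_i+\mu_is$ in place of $D_i$. The modification spends the damping of that flow on a faster growth of the scaling factors.

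Define
$$
H_i(s,x_i):=s\big(f_i(x_i)-f_i(x_i^*)\big)-\frac{\mu_is(1-s)}2\|x_i-x_i^*\|^2,\qquad H_i(0,\cdot):=0 .
$$
Translate so that $x^*=0$ and $b=0$, and let $\tilde f_i:=f_i-f_i(0)-\frac{\mu_i}2\|\cdot\|^2$. This function is convex and vanishes at $0$, and
$$
H_i(s,x_i)=s\tilde f_i(x_i)+\frac{\mu_i}2\|sx_i\|^2 . \tag{9}
$$
Along any classical solution of (8), direct differentiation gives
$$
\frac d{ds}\Big[\sum_i\Big(H_i+\frac{D_i}2\|v_i\|^2\Big)+\frac\theta2\|\lambda\|^2\Big]=\sum_i\big(\tilde f_i(x_i)-\langle\nabla\tilde f_i(x_i),x_i\rangle\big)\le0 .
$$
The next section shows that almost every round can advance $s$ by about $2\sqrt\theta/\varphi(s)$ while keeping this decay. Reaching $s=1$ then takes about $J/(2\sqrt\theta)$ rounds, which explains (3).

## 3. A Method That Attains the Bound

Reflected steps call for fixed ratios between the scaling factors, whereas the $D_i$ grow at different relative speeds. We therefore freeze the factors during a *stage* and update them between stages.

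### 3.1 The scheme

Fix $\gamma>0$ and $\theta>0$. A state at time $s$ is a tuple $(x,y,z,\lambda)$ with
$$
\theta\lambda=s(Ax+By-b). \tag{10}
$$
The initial state, at $s=0$, is zero. A stage has an integer length $n\ge1$ and a step size $\sigma>0$, and ends at $s^+:=s+2n\sigma\le1$. Put
$$
a_0=a_n=\sigma,\qquad a_j=2\sigma\ \ (0<j<n),\qquad s_0=s,\quad s_{j+1}=s_j+a_j,\qquad \tau_j=s+2j\sigma .
$$
Let $\Gamma_i^0=D_i(s_0)$, and let $\Gamma_i^j=D_i(s_1)$ for $j\ge1$. Start from $(x^0,y^0,u^{-1},\lambda^0)=(x,y,z,\lambda)$. For $j=0,\dots,n$, solve
$$
\begin{aligned}
s_{j+1}x^{j+1}&=s_jx^j+a_jv^j,\\
\Gamma_i^j\,\frac{v_i^j-u_i^{j-1}}\sigma&\in\mu_i(1-s_{j+1})(x_i^{j+1}-v_i^j)-\partial f_i(x_i^{j+1})-A_i^\top\lambda^j .
\end{aligned} \tag{11}
$$
If $j<n$, then set $u^0=v^0$ for $j=0$, or $u^j=2v^j-u^{j-1}$ for $j\ge1$, and solve
$$
\begin{aligned}
\tau_{j+1}y^{j+1}&=\tau_jy^j+2\sigma w^j,\\
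\theta(\lambda^{j+1}-\lambda^j)&=2\sigma(Au^j+Bw^j-b),\\
0&\in\partial g(y^{j+1})+\tfrac12B^\top(\lambda^j+\lambda^{j+1}).
\end{aligned} \tag{12}
$$
With $\Delta:=v^n-u^{n-1}$, the new state is $x^+=x^{n+1}$, $y^+=y^n$, and
$$
\lambda^+=\lambda^n+\frac\sigma\theta A\Delta,\qquad
z_i^+=\frac{D_i(s_1)v_i^n+\sum_{j=1}^n\big(D_i(s_{j+1})-D_i(s_j)\big)v_i^j}{D_i(s^+)} . \tag{13}
$$

Both systems are solved by the permitted operations. System (11) amounts to
$$
x_i^{j+1}=\operatorname{prox}_{f_i/\eta}\Big(x_i^j+\frac{\Gamma_i^j(u_i^{j-1}-x_i^j)/\sigma-A_i^\top\lambda^j}{\eta}\Big),\qquad
\eta=\frac{\Gamma_i^js_{j+1}}{\sigma a_j}+\frac{\mu_i(1-s_{j+1})s_j}{a_j}.
$$
With $c^j:=\big(\tau_jBy^j-2\sigma(Au^j-b)\big)/\tau_{j+1}$, system (12) amounts to
$$
y^{j+1}\in\operatorname*{argmin}_y\Big\{g(y)+\langle\lambda^j,By\rangle+\frac{\tau_{j+1}}{4\theta}\|By-c^j\|^2\Big\},
$$
followed by the updates of $w^j$ and $\lambda^{j+1}$. If $y$ is absent, only the multiplier update remains. A stage uses $n+1$ rounds.

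By construction,
$$
a_0v^0=\sigma u^0,\qquad a_jv^j=\sigma(u^j+u^{j-1})\ \ (0<j<n),\qquad a_nv^n=\sigma(u^{n-1}+\Delta). \tag{14}
$$
Hence $s^+x^+=sx+2\sigma\sum_{j<n}u^j+\sigma\Delta$. Together with (12) and (13), this shows that the new state satisfies (10).

### 3.2 A single-stage analysis

We use the discrete Lyapunov function
$$
\mathcal E:=s\big(g(y)-g(y^*)\big)+\sum_i\Big(H_i(s,x_i)+\frac{D_i(s)}2\|z_i-x_i^*\|^2\Big)+\frac\theta2\|\lambda\|^2 ,
$$
whose first term is read as $0$ when $s=0$.

**Lemma 3.1.** *If $\sigma^2\varphi(s+\sigma)^2\le\theta$, then $\mathcal E^+\le\mathcal E$.*

*Proof.* The scheme is translation invariant, so we may take $x^*=0$, $y^*=0$ and $b=0$.

*The linearized blocks.* Fix $i$ and drop this index. Let $p\in\partial f(x^{j+1})$ be the subgradient in (11). Then $p-\mu x^{j+1}\in\partial\tilde f(x^{j+1})$. Applying convexity at $x^j$ and at $0$ gives
$$
s_{j+1}\tilde f(x^{j+1})-s_j\tilde f(x^j)\le a_j\langle p-\mu x^{j+1},v^j\rangle .
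$$
We also have the identities
$$
\begin{aligned}
\tfrac\mu2\big(\|s_{j+1}x^{j+1}\|^2-\|s_jx^j\|^2\big)&=\mu a_js_{j+1}\langle x^{j+1},v^j\rangle-\tfrac\mu2a_j^2\|v^j\|^2,\\
\delta_j:=D(s_{j+1})-D(s_j)&=2\mu a_j(1-s_{j+1})+\mu a_j^2 .
\end{aligned}
$$
Write $H^j=H(s_j,x^j)$. Combining these relations with (9) and (11), we get
$$
\begin{aligned}
H^{j+1}-H^j+\frac{\delta_j}2\|v^j\|^2&\le a_j\big\langle p+\mu(1-s_{j+1})(v^j-x^{j+1}),v^j\big\rangle\\
&=-a_j\langle\lambda^j,A_iv^j\rangle-P_j,
\end{aligned} \tag{15}
$$
where $P_j:=(a_j/\sigma)\Gamma^j\langle v^j-u^{j-1},v^j\rangle$. These terms satisfy
$$
\begin{aligned}
2P_0&\ge D(s_0)\big(\|u^0\|^2-\|z\|^2\big),\\
2P_j&=D(s_1)\big(\|u^j\|^2-\|u^{j-1}\|^2\big)\qquad(0<j<n),\\
2P_n&=D(s_1)\big(\|v^n\|^2-\|u^{n-1}\|^2+\|\Delta\|^2\big).
\end{aligned}
$$
Sum (15) over $j$. The terms in $\|u^0\|^2$ cancel because $u^0=v^0$ and $\delta_0+D(s_0)=D(s_1)$. The weights defining $z^+$ in (13) are nonnegative and sum to one, so Jensen's inequality yields
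$$
H^{n+1}+\frac{D(s^+)}2\|z^+\|^2-H^0-\frac{D(s)}2\|z\|^2\le-\sum_{j=0}^na_j\langle\lambda^j,A_iv^j\rangle-\frac{D(s_1)}2\|\Delta\|^2 . \tag{16}
$$

*The implicit block.* The same convexity argument, applied to (12), gives
$$
s^+\big(g(y^+)-g(0)\big)-s\big(g(y)-g(0)\big)\le-\sigma\sum_{j<n}\langle\lambda^j+\lambda^{j+1},Bw^j\rangle . \tag{17}
$$

*The coupling terms.* Restore the block index. By (14), (12) and (13),
$$
\begin{aligned}
\sum_{j=0}^na_j\langle\lambda^j,Av^j\rangle+\sigma\sum_{j<n}\langle\lambda^j+\lambda^{j+1},Bw^j\rangle
&=\frac\theta2\big(\|\lambda^n\|^2-\|\lambda\|^2\big)+\sigma\langle\lambda^n,A\Delta\rangle\\
&=\frac\theta2\big(\|\lambda^+\|^2-\|\lambda\|^2\big)-\frac{\sigma^2}{2\theta}\|A\Delta\|^2 .
\end{aligned}
$$
Adding (16) over all blocks to (17), we arrive at
$$
\mathcal E^+-\mathcal E\le\frac{\sigma^2}{2\theta}\|A\Delta\|^2-\frac12\sum_iD_i(s_1)\|\Delta_i\|^2 .
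$$
The Cauchy–Schwarz inequality gives $\|A\Delta\|^2\le\varphi(s_1)^2\sum_iD_i(s_1)\|\Delta_i\|^2$. So the right-hand side is nonpositive. ∎

### 3.3 Step sizes and the nonergodic rate

Given $T\ge16$, take $\gamma$ from Lemma 2.1 and set
$$
\theta=J^2/T^2,\qquad K=\lceil\sqrt T\rceil,\qquad S_k=(k/K)^4 .
$$
For $0\le k<K$, stage $k$ runs from $S_k$ to $S_{k+1}$, with
$$
n_0=1,\qquad n_k=\Big\lceil\frac{(S_{k+1}-S_k)\varphi(S_k)}{2\sqrt\theta}\Big\rceil\ \ (k\ge1),\qquad \sigma_k=\frac{S_{k+1}-S_k}{2n_k}.
$$

**Theorem 3.1.** *Under Assumption 1, this method uses at most $T/2+7\sqrt T$ rounds, and its last iterate satisfies $\operatorname{err}(x,y)\le V(T)$.*

*Proof.* For $k\ge1$, the hypothesis of Lemma 3.1 holds because $\varphi$ is nonincreasing. For $k=0$, (6) gives $\sigma_0^2\varphi(\sigma_0)^2\le\sigma_0J^2\le\theta$, since $\sigma_0\le T^{-2}$. Hence $\mathcal E$ never exceeds its initial value $\frac12\sum_i\gamma_i\|x_i^*\|^2$.

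Let $r=Ax+By-b$ at $s=1$. By (10),
$$
F(x,y)-F^*+\frac{\|r\|^2}{2\theta}\le\frac12\sum_i\gamma_iR_i^2 . \tag{18}
$$
Since $\rho\|r\|\le\|r\|^2/(2\theta)+\theta\rho^2/2$, the error bound follows.

It remains to count rounds. For $k\ge1$ and $s\ge S_k$, (6) gives $\varphi(s)\ge\varphi(S_k)\sqrt{S_k/s}$ and $\varphi(S_k)\le J/\sqrt{S_k}$. Therefore
$$
(S_{k+1}-S_k)\varphi(S_k)-\int_{S_k}^{S_{k+1}}\varphi\le\varphi(S_k)\big(\sqrt{S_{k+1}}-\sqrt{S_k}\big)^2\le\frac{J(2k+1)^2}{k^2K^2}\le\frac{9J}{K^2}.
$$
Summing over $k$, we obtain
$$
\sum_k(n_k+1)\le2K+\frac T2\Big(1+\frac9K\Big)\le\frac T2+\frac{13}2\sqrt T+2\le\frac T2+7\sqrt T.\qquad∎
$$

For $N\ge200$, the choice $T=2N-20\sqrt N$ satisfies $T\ge16$ and $T/2+7\sqrt T\le N$. This proves the upper bound in (4) and part 1 of Theorem 1.1.

**Remark 3.1.** Combining (18) with $F-F^*\ge-\rho\|r\|$ gives $(\|r\|-\theta\rho)^2\le2\theta V(T)$. As $\theta\rho^2\le2V(T)$, each of $\rho\|r\|$ and $|F-F^*|$ is at most $4V(T)$. Conversely, $|F-F^*|+\rho\|r\|\ge\operatorname{err}$, so the lower bound also applies to this sum.

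## 4. The Lower Bound

Fix an integer $m\ge14$, and put $\delta=1/m$, $n=N+1+m$ and $T=2n$. We take $\gamma,\xi_i,\omega,c_*$ from Lemma 2.1. The construction turns the identities (7) into a chain with $N+1$ links. Its operator norms may exceed $L_i$ by the factor $1+3\delta/2$, which we remove at the end by scaling.

### 4.1 The coefficients

Choose $0=s_0<\dots<s_n=1$ such that each interval $I_k=[s_k,s_{k+1}]$ satisfies $\int_{I_k}\varphi=h:=J/n$. Write $\varphi_k=\varphi(s_k)$ and $q_k=q(s_k)$. For $m\le k<n$, define
$$
\xi_{i,k}:=\Big(\frac1h\int_{I_k}\xi_i^2\varphi\Big)^{1/2},\qquad W_k:=\int_{I_k}\omega=h\sum_i\mu_i\xi_{i,k}^2 .
$$
Let $t_k$ be the mean of $1-s$ over $I_k$ with weight $\omega$. If $\omega\equiv0$, let $t_k=1-s_k$. By Lemma 2.1 and Jensen's inequality,
$$
1-s_{k+1}\le t_k\le1,\qquad t_kW_k=\varphi_k-\varphi_{k+1},\qquad(1-t_k)^2W_k\le\int_{I_k}s^2\omega . \tag{19}
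$$
Now put
$$
\kappa_k:=\frac{\varphi_k+\varphi_{k+1}}{2\sum_iL_i\xi_{i,k}},\qquad\zeta_{i,k}:=\frac{\mu_ih\,\xi_{i,k}}{2L_i},
$$
$$
\alpha_{i,k}:=\frac{L_i}2(\kappa_k+t_k\zeta_{i,k}),\qquad\beta_{i,k}:=\frac{L_i}2(\kappa_k-t_k\zeta_{i,k}).
$$
Finally, let $\ell=\rho/\sqrt n$ and $X_{i,k}=\ell h\,\xi_{i,k}/2$. Since $c_*=\ell^2h/4$, the definitions and (19) give
$$
\ell\sum_i\alpha_{i,k}X_{i,k}=c_*\varphi_k,\qquad\ell\sum_i\beta_{i,k}X_{i,k}=c_*\varphi_{k+1}, \tag{20}
$$
$$
\mu_iX_{i,k}=\ell L_i\zeta_{i,k},\qquad\ell(\alpha_{i,k}-\beta_{i,k})=t_k\mu_iX_{i,k},\qquad X_{i,k}^2=c_*\int_{I_k}\xi_i^2\varphi . \tag{21}
$$

**Lemma 4.1.** *For $m\le k<n$, we have $s_k\ge(k/n)^2$, $q_{k+1}\le(1+\delta)^2q_k$, and*
$$
(1+\delta)^{-2}\le\kappa_k\le1+\frac\delta2,\qquad0\le\zeta_{i,k}\le\min\Big\{\delta,\ \frac{s_{k+1}-s_k}{2q_k}\Big\}.
$$
*In particular, $0<\beta_{i,k}\le\alpha_{i,k}\le\frac{L_i}2(1+\frac32\delta)$.*

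*Proof.* By (6), $\int_0^s\varphi$ is a convex function of $\sqrt s$ that vanishes at $0$. Hence $\sqrt{s_k}/k$ is nonincreasing in $k$, and $kh\le2s_k\varphi_k$. The first of these facts gives $s_k\ge(k/n)^2$ and
$$
q_{k+1}/q_k\le s_{k+1}/s_k\le(1+\delta)^2.
$$
By (6) again, $\varphi_k/\varphi_{k+1}\le1+\delta$.

A root mean square dominates the corresponding mean. So
$$
\sum_iL_i\xi_{i,k}\ge\frac1h\int_{I_k}\varphi^2\ge\varphi_{k+1}.
$$
On $I_k$ we have $\xi_i\le L_i/(D_i(s_k)\varphi_{k+1})$, and thus $\sum_iL_i\xi_{i,k}\le\varphi_k^2/\varphi_{k+1}$. These two estimates give the bounds on $\kappa_k$.

Finally, $\mu_i\xi_i/L_i\le1/(q\varphi)$, and $q\varphi$ is nondecreasing by (6). Hence $\zeta_{i,k}\le h/(2q_k\varphi_k)$. Using $q_k\varphi_k\ge s_k\varphi_k\ge kh/2$ gives $\zeta_{i,k}\le\delta$. Using $h\le\varphi_k(s_{k+1}-s_k)$ gives the other bound. ∎

### 4.2 The hard instances

There is no block $y$. Write $x_i=(x_{i,k})_{m\le k<n}$ with $x_{i,k}\in\mathbb R^d$, and define
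$$
f_i(x_i)=\begin{cases}\frac{\mu_i}2\|x_i\|^2,&\text{if }\|x_{i,k}\|\le X_{i,k}\text{ for all }k,\\+\infty,&\text{otherwise.}\end{cases}
$$
Given orthogonal $d\times d$ matrices $O_m,\dots,O_{n-1}$, let
$$
(A_ix_i)_k=\alpha_{i,k}O_kx_{i,k}-\beta_{i,k-1}x_{i,k-1},\qquad m\le k<n, \tag{22}
$$
where the second term is omitted for $k=m$. Fix a unit vector $e_{m-1}$ and put $e_k=O_k^\top e_{k-1}$. Let $b_m=(c_*\varphi_m/\ell)\,e_{m-1}$, and let $b_k=0$ for $k>m$. Note that $f_i$ and $b$ do not depend on the matrices $O_k$.

**Lemma 4.2.** *This instance satisfies Assumption 1 with $L_i$ replaced by $\tilde L_i:=(1+\frac32\delta)L_i$. Every $x\in\operatorname{dom}F$ satisfies*
$$
\operatorname{err}(x)\ge V(2n)-\ell\sum_i\alpha_{i,n-1}\,|\langle x_{i,n-1},e_{n-1}\rangle| . \tag{23}
$$

*Proof.* By Lemma 4.1, $\|A_i\|\le\max_k\alpha_{i,k}+\max_k\beta_{i,k}\le\tilde L_i$.

*The primal solution.* Let $x^*_{i,k}=X_{i,k}e_k$. Then $Ax^*=b$ by (20), and $\|x_i^*\|\le R_i$ by (21) and (7).

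*The multiplier.* Let $\nu_k=\frac43\ell(1-s_k)$, so that $\nu_n=0$, and put $\lambda_k^*=-\nu_ke_{k-1}$. Since $s_k\ge(k/n)^2$,
$$
\|\lambda^*\|^2\le\frac{16}9\rho^2\int_0^1(1-t^2)^2\,dt=\frac{128}{135}\rho^2 .
$$
We have $-(A_i^\top\lambda^*)_k=(\alpha_{i,k}\nu_k-\beta_{i,k}\nu_{k+1})e_k$. Hence $(x^*,\lambda^*)$ is a saddle point provided that this coefficient is at least $\mu_iX_{i,k}=\ell L_i\zeta_{i,k}$. By (19),
$$
\alpha_{i,k}\nu_k-\beta_{i,k}\nu_{k+1}\ge\ell L_i\Big(\frac23\kappa_k(s_{k+1}-s_k)+(1-s_{k+1})^2\zeta_{i,k}\Big).
$$
As $1-(1-s_{k+1})^2=q_{k+1}$, it suffices to show that $\frac23\kappa_k(s_{k+1}-s_k)\ge q_{k+1}\zeta_{i,k}$. By Lemma 4.1, this follows from $(1+\delta)^4\le\frac43$, which holds for $m\ge14$.

*The error.* Let $\bar\lambda_k=-\ell e_{k-1}$, so that $\|\bar\lambda\|\le\rho$, and write $\chi_{i,k}=\langle x_{i,k},e_k\rangle$. Then
$$
\operatorname{err}(x)\ge\sum_{i,k}\frac{\mu_i}2\big(\chi_{i,k}^2-X_{i,k}^2\big)+\langle\bar\lambda,A(x-x^*)\rangle .
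$$
By (21), a pair $(i,k)$ with $k<n-1$ contributes
$$
\frac{\mu_i}2(\chi_{i,k}^2-X_{i,k}^2)+t_k\mu_iX_{i,k}(X_{i,k}-\chi_{i,k})\ge-\frac{\mu_i}2(1-t_k)^2X_{i,k}^2 .
$$
Since $\sum_i\mu_iX_{i,k}^2=c_*W_k$, (19) shows that the sum over $i$ is at least $-\frac{c_*}2\int_{I_k}s^2\omega$.

By (20), the index $k=n-1$ contributes at least
$$
c_*\varphi_{n-1}-\frac{c_*}2W_{n-1}-\ell\sum_i\alpha_{i,n-1}|\chi_{i,n-1}| .
$$
Here
$$
\varphi_{n-1}-\frac12W_{n-1}=\varphi(1)-\frac12\int_{I_{n-1}}(2s-1)\omega\ge\varphi(1)-\frac12\int_{I_{n-1}}s^2\omega .
$$
Summing over $k$, and using $\omega\ge0$ and (7), proves (23). ∎

### 4.3 Randomized methods

**Theorem 4.1.** *For $N\ge200$, we have $\varepsilon_N\ge V(2N+6\sqrt N)$, even on the class without $y$.*

*Proof.* Draw the $N+1$ matrices $O_k$ independently from Haar measure. By (22), a forward query can be simulated by $N+1$ products with the $O_k$, and a round by one batch of products with the $O_k^\top$. The total number of products is bounded independently of $d$.

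We may assume that the output lies in $\operatorname{dom}F$ almost surely, since otherwise the expected error is infinite. Then $\|x_{i,n-1}\|\le X_{i,n-1}$, and Lemma A.1 gives
$$
\mathbb E|\langle x_{i,n-1},e_{n-1}\rangle|\to0\qquad\text{as }d\to\infty .
$$
By (23), the worst-case expected error on the class with norm bounds $\tilde L_i$ is at least $V(2n)$.

The value $V(T)$ depends on $L_i$ and $T$ only through the ratios $L_i/T$. Applying the construction to $L_i/(1+\frac32\delta)$ therefore gives
$$
\varepsilon_N\ge V\Big(2(N+1+m)\Big(1+\frac3{2m}\Big)\Big).
$$
Take $m=\lceil\sqrt N\rceil$. The argument of $V$ is then at most $2N+5\sqrt N+8\le2N+6\sqrt N$. ∎

### 4.4 Augmented subproblems

**Theorem 4.2.** *On the class with $y$, the bound of Theorem 4.1 also holds for augmented rounds.*

*Proof.* Let $\hat A_i$ be the lower bidiagonal matrix with diagonal entries $\alpha_{i,k}$ and subdiagonal entries $-\beta_{i,k}$. Put $U_{m-1}=I$ and $U_k=O_k^\top U_{k-1}$. Then (22) reads
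$$
A_i=\operatorname{diag}(U_{k-1})\,(\hat A_i\otimes I)\,\operatorname{diag}(U_k)^\top .
$$
The matrix $\tilde L_i^2I-\hat A_i^\top\hat A_i$ is tridiagonal and positive semidefinite. Cholesky factorization in reversed order writes it as $\hat C_i^\top\hat C_i$, with $\hat C_i$ lower bidiagonal. Define $C_i$ from $\hat C_i$ as in (22). Then $A_i^\top A_i+C_i^\top C_i=\tilde L_i^2I$.

Introduce $y=(y_1,\dots,y_M)$ with $g=0$, and append the constraints $C_ix_i+y_i=0$. The new problem has the saddle point obtained by adding $y_i^*=-C_ix_i^*$ and zero multipliers. Its error at $(x,y)$ is at least the old error at $x$, and $g,B,b$ do not depend on the $O_k$.

The new operator $\tilde A_i$ of block $i$ satisfies $\tilde A_i^\top\tilde A_i=\tilde L_i^2I$. So the solution of (5) is a proximal point of the known function $f_i$, evaluated at $(a\tilde A_i^\top c+\eta z)/(a\tilde L_i^2+\eta)$. An augmented round is thus simulated by one batch of products with the $O_k^\top$. Forward queries still need only products with the $O_k$. The proof of Theorem 4.1 now applies unchanged. ∎

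This completes the proof of Theorem 1.1.

## 5. The Sharp Mixed-Type Rate

### 5.1 Comparison with the additive formula

Let $V_i$ and $J_i$ denote $V$ and $J$ for block $i$ alone. Put $\vartheta_i=\arctan\sqrt{\mu_i/\gamma_i}$. Direct integration gives $J_i=L_i\vartheta_i/\sqrt{\mu_i}$ for $\mu_i>0$, and $J_i=L_i/\sqrt{\gamma_i}$ for $\mu_i=0$.

**Theorem 5.1.** *For all $T>0$, and with $r_i$ as in (2),*
$$
\frac12r_i(T)\le V_i(T)\le\frac{\pi^2}8r_i(T),\qquad\sum_iV_i(T)\le V(T)\le\frac{\pi^2}8\sum_iV_i(T). \tag{24}
$$
*Moreover, $V(T)=\sum_iV_i(T)$ if and only if $\mu_iR_i/L_i$ is independent of $i$.*

*Proof.* We have
$$
\frac{L_i}{\sqrt{\gamma_i+\mu_i}}\le J_i\le\min\Big\{\frac{L_i}{\sqrt{\gamma_i}},\ \frac{\pi L_i}{2\sqrt{\mu_i}}\Big\}.
$$
Inserting these bounds into (3) and minimizing over $\gamma_i$ gives the first chain in (24).

Minkowski's integral inequality gives $J^2\ge\sum_iJ_i^2$, with equality if and only if all the ratios $\mu_i/\gamma_i$ coincide. Hence $V\ge\sum_iV_i$. Since all the minima are attained, equality holds exactly when the one-block minimizers have equal angles $\vartheta_i$.

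For $\mu_i>0$, substitute $\gamma_i=\mu_i\cot^2\vartheta_i$ into (3). Stationarity then reads
$$
\frac{\vartheta_i\sin^3\vartheta_i}{\cos\vartheta_i}=\Big(\frac{T\mu_iR_i}{\rho L_i}\Big)^2 .
$$
This equation also holds for $\mu_i=0$, where $\vartheta_i=0$. Its left side is strictly increasing on $[0,\pi/2)$, which proves the equality criterion.

For the last inequality in (24), the Cauchy–Schwarz inequality and $\int_0^1q^{-1/2}=\pi/2$ give
$$
J^2\le\frac\pi2\sum_i\int_0^1\frac{L_i^2\sqrt q}{D_i}=\frac{\pi^2}4\sum_i\frac{L_i^2}{(\gamma_i+\mu_i)(1+\cos\vartheta_i)}=\frac{\pi^2}4\sum_i\frac{1-\cos\vartheta_i}{\vartheta_i^2}J_i^2\le\frac{\pi^2}8\sum_iJ_i^2 .
$$
The quotient is read as $\frac12$ when $\vartheta_i=0$. ∎

By (4) and (24), formula (2) has the optimal order for any number of blocks, with absolute constants. The failure of additivity also passes to the minimax error. If $L_i=N\bar L_i$ and the other parameters are fixed, then $V(2N)$ and $V_i(2N)$ do not depend on $N$. So the ratio of $\varepsilon_N$ to the sum of the one-block minimax errors converges. Its limit exceeds one whenever the numbers $\mu_iR_i/\bar L_i$ are not all equal.

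### 5.2 The partially strongly convex case

Let $M=2$ and $\mu_1=0<\mu_2$. The substitution $1-s=\sin t$ turns $J$ into an elliptic integral. As $R_2\to\infty$, the optimal $\gamma_2$ tends to zero, and lower semicontinuity gives
$$
V(T)\ \longrightarrow\ \min_{\gamma_1>0}\Bigg\{\frac{\rho^2}{2T^2}\bigg(\int_0^{\pi/2}\sqrt{\frac{L_2^2}{\mu_2}+\frac{L_1^2}{\gamma_1}\cos^2t}\ dt\bigg)^2+\frac{\gamma_1R_1^2}2\Bigg\}.
$$
The integral is a quarter of the perimeter of an ellipse. The additive formula would instead give
$$
\frac{\rho L_1R_1}T+\frac{\pi^2\rho^2L_2^2}{8\mu_2T^2}.
$$
The excess is modest. As a numerical illustration, it is between four and five per cent when $T\mu_2L_1R_1=3\rho L_2^2$.

### 5.3 The step sizes of Luo and Zhang

The following is a leading-order comparison of guarantees. It ignores initial terms and discretization errors, and it is not a lower bound on the actual errors of the schemes in [9].

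In the time variable of Section 2.2, the step size rules of [9, Theorems 3.1–3.3] read
$$
s_{k+1}-s_k=\frac{\sqrt{\theta/C}}{\tilde\varphi(s_k)},\qquad \tilde\varphi(s)^2=\sum_i\frac{L_i^2}{\gamma_i+\mu_is}.
$$
Here $C=1$ for the semi-implicit schemes and $C=2$ for the explicit one. Their iteration count is therefore a Riemann sum for $\sqrt{C/\theta}\int_0^1\tilde\varphi$, whereas ours is $J/(2\sqrt\theta)$ to leading order.

We have $\varphi\le\tilde\varphi\le\sqrt{2-s}\,\varphi$. The function $\sqrt{2-s}$ decreases, while $\sqrt q\,\varphi$ is nondecreasing. Chebyshev's integral inequality for the measure $ds/\sqrt q$ thus gives
$$
J\le\int_0^1\tilde\varphi\le\frac4\pi J .
$$
In this sense the semi-implicit iteration count can be reduced by a factor between $2$ and $8/\pi$. The explicit count can be reduced by a factor between $2\sqrt2$ and $8\sqrt2/\pi$. By Theorem 1.1, no further constant factor can be gained.

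## 6. Conclusions and Discussions

For the class in Assumption 1, the mixed-type rate per round is $V(2N)$, up to a uniform factor $1+O(N^{-1/2})$. Randomization, complete knowledge of the objective and additional forward products do not improve it. We close with the scope of this statement.

### 6.1 The successive choice

Take $M=1$ with $y$ present. A two-block method that keeps both augmented terms, such as the successive variant suggested in [9, Section 6.3], spends one augmented round per iteration. By Theorem 4.2, it cannot improve even the leading constant attained in Section 3, where one block is linearized. This conclusion concerns the class in which $g$ is only convex and $B$ is unrestricted.

### 6.2 Gauss–Seidel sweeps and smooth terms

A sequential sweep over several linearized blocks counts as several rounds, so we do not determine the sharp constant per sweep. Nor do we treat the additional gradient terms in the second family of methods in [9]. The lower bound applies to the operator terms of such methods, but our upper bound requires $\operatorname{prox}_{f_i}$.

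### 6.3 The horizon

The methods of [9] need no horizon, whereas the factor $1-s$ in (8) uses one. Whether the constant in Theorem 1.1 can be attained without knowing $N$ remains open. We also do not claim that the $\sqrt N$ shifts in (4) are sharp.

## Appendix A. Following a Chain of Random Rotations

**Lemma A.1.** *Let $O_0,\dots,O_N$ be independent Haar orthogonal $d\times d$ matrices, let $e_{-1}$ be a fixed unit vector, and put $e_j=O_j^\top e_{j-1}$. Suppose that a randomized procedure makes at most $Q$ products with these matrices and their transposes, where $1\le Q<d$. Suppose also that the transposed products form at most $N$ batches, each chosen before any of its answers is seen. Then every output $z$ with $\|z\|\le1$ satisfies*
$$
\mathbb E\langle z,e_N\rangle^2\le\frac{2(N+1)Q}{d-Q}.
$$

*Proof.* Condition on the random seed, and add empty batches so that there are exactly $N$. Let $\mathcal T_j$ be the record of all answers received before the answers of batch $j+1$, and let $\mathcal T_N$ be the full record. Write $\Pi_W$ for the orthogonal projection onto $W$. We show by induction on $j$ that
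$$
\mathbb E\|\Pi_We_j\|^2\le\frac{2(j+1)Q}{d-Q} \tag{25}
$$
for every subspace $W$ of dimension at most $Q$ that is determined by $\mathcal T_j$.

Condition on all $O_l$ with $l\ne j$. Then $e_{j-1}$ is fixed, and the procedure is deterministic and queries only $O_j$. At any moment, let $X$ be the span of its forward queries to $O_j$ and its transposed answers. Let $Y$ be the span of its forward answers and its answered transposed queries. The answers determine the restriction $O_j:X\to Y$. By invariance of Haar measure, the restriction $O_j:X^\perp\to Y^\perp$ is conditionally a uniformly distributed isometry.

Let $Y'$ be the space $Y$ just after batch $j$, with $Y'=\{0\}$ for $j=0$. For $j\ge1$, the space $Y'$ is determined by $\mathcal T_{j-1}$, because the *answers* of batch $j$ do not enter it. Taking the full expectation and using the induction hypothesis, we get
$$
\mathbb E\|\Pi_{Y'}e_{j-1}\|^2\le\frac{2jQ}{d-Q}.
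$$

From then until $\mathcal T_j$ is complete, only forward queries are answered. Each enlarges $Y$ by at most one unit vector, which is conditionally uniform in $Y^\perp$. It therefore adds at most $1/(d-Q)$ to the expectation of $\|\Pi_Ye_{j-1}\|^2$. When $\mathcal T_j$ is complete, we have
$$
\mathbb E\|\Pi_Ye_{j-1}\|^2\le\frac{(2j+1)Q}{d-Q}.
$$

Finally, write
$$
e_j=O_j^\top\Pi_Ye_{j-1}+O_j^\top(I-\Pi_Y)e_{j-1}.
$$
Under the conditioning, the first term is determined by $\mathcal T_j$. The second is uniform on a sphere of radius at most one in $X^\perp$, so the cross term in $\|\Pi_We_j\|^2$ has mean zero. Hence
$$
\mathbb E\|\Pi_We_j\|^2\le\mathbb E\|\Pi_Ye_{j-1}\|^2+\frac Q{d-Q},
$$
which proves (25). Taking $j=N$ and $W=\operatorname{span}\{z\}$ completes the proof. ∎
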